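# A Difference-of-Roots Proof of Asymptotic Normality for Multiscale Variance-Stabilized Poisson Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiscale variance stabilizing transform (MS-VST) of Zhang, Fadili and Starck rests on the following theorem: where the Poisson intensity is constant and tends to infinity, the stabilized wavelet coefficients become Gaussian, with a variance fixed by the filters. We give an elementary proof, valid for square-summable low-pass filters with nonzero sum. For the isotropic transform, a coefficient is a difference of two square roots. Multiplying by the conjugate reduces it to one linear Poisson statistic, so that neither a joint limit law nor the delta method is needed. One scalar inequality then covers the standard undecimated transform, for summable detail filters with zero sum. The same inequality gives the mean and variance expansions of the stabilized data without large deviations. Finally, we show that the accompanying reconstruction theorem is false as stated for redundant tight frames, and we prove a corrected version.

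**Index Terms**

Filtered Poisson process, multiscale variance stabilizing transform, wavelets, asymptotic normality, hybrid steepest descent.

## I. INTRODUCTION

Photon-limited images in astronomy and microscopy are modeled by independent counts $\mathbf X=(X_n)_{n\in\mathbb Z^q}$ with $X_n\sim\mathcal P(\lambda_n)$. The noise level of a wavelet coefficient of $\mathbf X$ depends on the unknown intensity, which makes thresholds hard to set. The MS-VST of Zhang, Fadili and Starck [1] takes a square root of the low-pass data at every scale before forming the details. Their central result [1, Theorem 1], with its companion [1, Theorem 2], identifies the Gaussian limit of these details in homogeneous regions.

### Literature overview

Four lines of work are relevant here.

**1) Variance stabilization:** Anscombe [2] studied the square root of a single count. Fisz [3] proved asymptotic normality for the difference of two counts divided by a power of their sum, and this ratio underlies the Haar-Fisz algorithm [4].

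**2) Analysis of the MS-VST:** In [1], Theorem 1 is deduced from a bivariate central limit theorem and the multivariate delta method. The moment expansions take three further lemmas, including the Cramér-Chernoff inequality. The limit theorem has been used on the sphere [5], but we know of no other proof of it.

**3) Nonlinear statistics:** Convergence rates for the multivariate delta method are given in [6], [7]. Controlling moments through a polynomial bound on a Taylor remainder is a classical device; see Oehlert [8]. The limit law of the square root of an i.i.d. sum is a textbook exercise [9, Sec. 3.4], commonly solved by multiplying by the conjugate. We borrow both devices.

**4) Reconstruction:** The iteration of [1] is justified there by Yamada's hybrid steepest descent (HSD) theorem [10]. Convergence of subgradient steps interlaced with projections is also known in general settings [11], [12]. Our argument for the iteration is of this known type.

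### This paper

Our main contribution is a simpler proof of [1, Theorem 1]. With high probability, the stabilized coefficient equals

$$\sqrt A-\sqrt{A'}=\frac{A-A'}{\sqrt A+\sqrt{A'}},\tag{1}$$

where $A$ and $A'$ are weighted averages of the counts, up to additive constants. The right side is a ratio in the manner of Fisz. Its numerator is a single linear statistic, and its denominator is close to $2\sqrt\lambda$. The dependence between the two scales therefore never has to be described, and nothing is differentiated. The whole proof consists of Appendices A and D.

We also give short proofs of the other asymptotic results of [1], and we correct its reconstruction theorem. Proposition 1 and Theorems 1–3 keep the numbers they have in [1]. No result of [1] is used.

Section II treats one filtered Poisson variable. Section III treats wavelet coefficients and the reconstruction, and Section IV compares the arguments with those of [1]. All proofs are in the appendix.

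## II. VST OF A FILTERED POISSON PROCESS

In this section the $X_n$ are independent $\mathcal P(\lambda)$ variables. A *filter* is a real square-summable sequence $h$ whose sum converges in some fixed order. Every finite or summable sequence qualifies. Put $\tau_p:=\sum_n h[n]^p$ and $Y:=\sum_n h[n]X_n$. Limits in distribution and $O(\cdot)$ terms refer to $\lambda\to+\infty$, with filters and constants fixed.

### A. Linear statistics

For $v\in\ell^2$, define

$$U(v):=\sum_n v[n]\,\frac{X_n-\lambda}{\sqrt\lambda}.$$

The series converges in $L^2$. It is linear in $v$, with mean $0$ and variance $\|v\|_2^2$. In this notation,

$$Y=\lambda\tau_1+\sqrt\lambda\,U(h).\tag{2}$$

The only central limit theorem we need is the following classical one.

**Lemma 1 (Scalar limit)** *For every $v\in\ell^2$, $U(v)\xrightarrow{\mathcal D}\mathcal N(0,\|v\|_2^2)$.*

### B. The square root

Let $\varphi(x):=\operatorname{sgn}(x)\sqrt{|x|}$, and note that $\varphi(xy)=\varphi(x)\varphi(y)$. The VST of [1] is $Z:=b\,\varphi(Y+c)$. The next lemma contains [1, Lemma 1]. It is not needed for Theorem 1.

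**Lemma 2 (The VST is almost linear)** *If $h$ is a filter with $\tau_1\neq0$ and $c\in\mathbb R$, then*

$$\varphi(Y+c)=\varphi(\lambda\tau_1)+\frac{U(h)}{2\sqrt{|\tau_1|}}+r,\qquad \mathbb E|r|=O(\lambda^{-1/2}).\tag{3}$$

*In particular, $\varphi(Y+c)-\varphi(\lambda\tau_1)\xrightarrow{\mathcal D}\mathcal N\big(0,\tau_2/(4|\tau_1|)\big)$.*

### C. Optimal parameter of the VST

**Proposition 1 (Moment expansions)** *Let $h$ be a filter with $\tau_1>0$, and let $b>0$ and $c\in\mathbb R$.*

*(i) We have*

$$\mathbb E[Z]=b\sqrt{\lambda\tau_1}+b\,\frac{4c\tau_1-\tau_2}{8\tau_1^{3/2}}\lambda^{-1/2}+O(\lambda^{-3/2}),\tag{4}$$

$$\begin{aligned}\frac{\operatorname{Var}[Z]}{b^2}={}&\frac{\tau_2}{4\tau_1}+\Big(\frac{7\tau_2^2}{32\tau_1^3}-\frac{2c\tau_2+\tau_3}{8\tau_1^2}\Big)\lambda^{-1}\\&+\Big(\frac{5\tau_4+16c^2\tau_2+16c\tau_3}{64\tau_1^3}-\frac{17\tau_2\tau_3+21c\tau_2^2}{32\tau_1^4}+\frac{75\tau_2^3}{128\tau_1^5}\Big)\lambda^{-2}+O(\lambda^{-3}).\end{aligned}\tag{5}$$

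*(ii) $\operatorname{Var}[Z]=1+O(\lambda^{-2})$ if and only if*

$$b=2\sqrt{\frac{\tau_1}{\tau_2}},\qquad c=\frac{7\tau_2}{8\tau_1}-\frac{\tau_3}{2\tau_2}.\tag{6}$$

*(iii) With these values, $Z-b\sqrt{\lambda\tau_1}\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

In [1], these expansions are proved for finite nonnegative filters and $c>0$, with remainders $O(\lambda^{-1})$ and $O(\lambda^{-5/2})$.

## III. MS-VST+WAVELETS

### A. General setting

Let $(h,g)$ be an analysis filter bank. Write $\bar h[n]:=h[-n]$, and let $h^{\uparrow j}$ denote $h$ upsampled by $2^j$. The approximation at scale $j$ is $a_j=h^{(j)}\star\mathbf X$, where $h^{(0)}=\delta$ and $h^{(j)}=\bar h^{\uparrow j-1}\star h^{(j-1)}$. Put $\tau_p^{(j)}:=\sum_n h^{(j)}[n]^p$.

We assume that each $h^{(j)}$ is a filter with $\tau_1^{(j)}\neq0$. This is automatic when $h$ is summable with nonzero sum. The VST at scale $j$ is

$$T_j(a):=b^{(j)}\varphi(a+c^{(j)}).$$

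The constants $c^{(j)}$ are chosen by (6) in [1], but any real values are allowed below. The dimension $q$ is arbitrary.

A coefficient is called *homogeneous* if all the counts entering its computation have the same intensity $\lambda$. This is the hypothesis used in the proofs of [1], where it is worded in terms of the support of the overall filter.¹ The other counts are irrelevant, so we may give them intensity $\lambda$ too and apply Section II.

### B. MS-VST+IUWT

For the isotropic undecimated wavelet transform (IUWT), the stabilized details are

$$d_j=T_{j-1}(a_{j-1})-T_j(a_j).$$

**Theorem 1 (Limit law, IUWT)** *Let $b^{(j)}:=\operatorname{sgn}(\tau_1^{(j)})/\sqrt{|\tau_1^{(j)}|}$ at every scale. If $d_j[k]$ is homogeneous, then*

$$d_j[k]\xrightarrow{\mathcal D}\mathcal N\left(0,\ \frac{\tau_2^{(j-1)}}{4\big(\tau_1^{(j-1)}\big)^2}+\frac{\tau_2^{(j)}}{4\big(\tau_1^{(j)}\big)^2}-\frac{\langle h^{(j-1)},h^{(j)}\rangle}{2\tau_1^{(j-1)}\tau_1^{(j)}}\right).\tag{7}$$

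The variance is one quarter of the squared distance between the two filters, each normalized to have sum $1$. The proof produces it in that form.

### C. MS-VST+standard UWT

For the standard undecimated wavelet transform (UWT), the stabilized details are

$$d_j=G\star T_{j-1}(a_{j-1}).$$

Here $G=\bar g^{\uparrow j-1}$ in one dimension. In higher dimensions, $G$ is any one of the tensor-product detail filters.

**Theorem 2 (Limit law, UWT)** *Let $G$ be summable with $\sum_mG[m]=0$, and let $b^{(j)}:=2\sqrt{|\tau_1^{(j)}|/\tau_2^{(j)}}$ at every scale. If $d_j[k]$ is homogeneous, then $d_j[k]\xrightarrow{\mathcal D}\mathcal N(0,\sigma_j^2)$, where*

$$\sigma_j^2=\frac{\|G\star h^{(j-1)}\|_2^2}{\tau_2^{(j-1)}}=\frac1{\tau_2^{(j-1)}}\sum_{m,n}G[m]G[n]\sum_l h^{(j-1)}[l]\,h^{(j-1)}[l+m-n].\tag{8}$$

### D. Iterative reconstruction

This subsection is independent of the preceding results. Let $\mathcal W:\mathbb R^N\to\mathbb R^L$ be a tight frame, so that $\mathcal W^T\mathcal W=\alpha I$ with $\alpha>0$, and let $\mathcal R:=\mathcal W^T/\alpha$. Fix data $\mathbf X\in\mathbb R_+^N$, a set $\mathcal M$ of significant indices, and $B\ge\|\mathcal W\mathbf X\|_1$. Define

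$$\mathcal S_1:=\{\mathbf d: d[n]=(\mathcal W\mathbf X)[n]\text{ for }n\in\mathcal M\},\quad \mathcal S_2:=\{\mathbf d:\mathcal R\mathbf d\ge0\},\quad\mathcal S_3:=\{\mathbf d:\|\mathbf d\|_2\le B\},$$

and $J_\epsilon(\mathbf d):=\sum_n\sqrt{d[n]^2+\epsilon}$. We write $P_{\mathcal S}$ for the projector onto a closed convex set $\mathcal S$, and $P_+$ for the projector onto $\mathbb R^N_+$. The HSD iteration for an operator $F$ is

$$\mathbf d^{(k+1)}=F\mathbf d^{(k)}-\beta_{k+1}\nabla J_\epsilon(F\mathbf d^{(k)}),\tag{9}$$

where $\nabla J_0$ means the vector of signs.

In [1, Theorem 3], $F=P_{\mathcal S_3}P_{\mathcal S_1}Q$ with $Q:=\mathcal WP_+\mathcal R$. Parts (ii) and (iii) of that theorem assert that $\operatorname{Fix}(F)=\mathcal S_1\cap\mathcal S_2\cap\mathcal S_3$, and that for $\epsilon>0$ the iterates converge to the minimizer of $J_\epsilon$ on this set. Both assertions can fail for a redundant frame.

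*Counterexample:* Take $\mathcal Wx=(3x/5,\,4x/5)$, $\mathbf X=5$, $\mathcal M=\{1\}$ and $B=7$. The minimizer is $(3,0)$ for every $\epsilon$, but $F(3,0)=(3,36/25)$. When $\beta_k\to0$, any limit of (9) is a fixed point of $F$. Hence the iterates cannot converge to $(3,0)$.

The reason is that $Q$ projects onto the cone $\mathcal K:=\mathcal W(\mathbb R_+^N)$, whereas $\mathcal S_2$ is the orthogonal sum $\mathcal K\oplus\ker\mathcal R$. Since $\mathcal W/\sqrt\alpha$ is an isometry and $\mathcal{WR}$ is the projector onto its range,

$$P_{\mathcal K}=Q,\qquad P_{\mathcal S_2}=Q+I-\mathcal W\mathcal R.$$

One may therefore keep the algorithm and change the constraint to $\mathcal K$, or keep the constraint and change $Q$ to $P_{\mathcal S_2}$. The next theorem covers both repairs. When $L=N$ they coincide, and the statement of [1] is recovered in full.

**Theorem 3 (Corrected reconstruction)** *Let $\mathcal S$ be $\mathcal K$ or $\mathcal S_2$. Put $\mathcal C:=\mathcal S_1\cap\mathcal S\cap\mathcal S_3$ and $F:=P_{\mathcal S_3}P_{\mathcal S_1}P_{\mathcal S}$. Suppose that $\beta_k\ge0$, $\beta_k\to0$ and $\sum_k\beta_k=\infty$. Then:*

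*(i) the $\ell^1$ norm has the same minimizers on $\mathcal S_1\cap\mathcal S$ as on $\mathcal C$;*

*(ii) $F$ is nonexpansive and $\operatorname{Fix}(F)=\mathcal C\neq\emptyset$;*

*(iii) for every $\epsilon\ge0$ and every starting point, the distance from $\mathbf d^{(k)}$ to $\operatorname{argmin}_{\mathcal C}J_\epsilon$ tends to $0$, and for $\epsilon>0$ this set is a single point $\mathbf d_\epsilon^*$;*

*(iv) the family $(\mathbf d^*_\epsilon)_{\epsilon>0}$ is bounded, so it has a limit point as $\epsilon\to0^+$;*

*(v) every such limit point minimizes the $\ell^1$ norm on $\mathcal S_1\cap\mathcal S$.*

## IV. DISCUSSION AND CONCLUSION

The proofs below differ from those of [1] in three ways.

- The proof of Theorem 1 in [1] is brief because it invokes the multivariate delta method. Here the joint limit law, its covariance matrix and the differentiation are all replaced by the identity (1). Only a scalar limit and Chebyshev's inequality remain to be checked.
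- Lemma 2, Proposition 1 and Theorem 2 do use a Taylor expansion. Its remainder is bounded on the whole real line at once, which removes the splitting into events and the large-deviation estimate used in [1] for the moments.
- Theorem 3 is proved without the HSD convergence theorem. It includes $\epsilon=0$ and does not require $\sum_k|\beta_k-\beta_{k+1}|<\infty$. Its statement had to be changed for redundant frames.

As in [1], the statistical results concern the limit $\lambda\to+\infty$. They do not bound the error of the Gaussian approximation at a given low count.

## APPENDIX

We use two standard facts on convergence in distribution [9, Ch. 3].

- *Lévy's continuity theorem:* pointwise convergence of characteristic functions to the characteristic function of a law implies convergence to that law.
- *Slutsky's lemma:* if $V_\lambda\to V$ in distribution and $V'_\lambda\to s$ in probability, with $s$ constant, then $V_\lambda+V'_\lambda\to V+s$ in distribution. If $s\ne0$, then also $V_\lambda/V'_\lambda\to V/s$.

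### A. Proof of Lemma 1

*Proof:* By independence,

$$\mathbb E\,e^{itU(v)}=\exp\sum_n\lambda\Big(e^{itv[n]/\sqrt\lambda}-1-\frac{itv[n]}{\sqrt\lambda}\Big).\tag{10}$$

The $n$-th term tends to $-t^2v[n]^2/2$, and its modulus is at most $t^2v[n]^2/2$. By dominated convergence, (10) tends to $e^{-t^2\|v\|_2^2/2}$. Lévy's theorem concludes the proof. ■

### B. Proof of Lemma 2

*Proof:* Let $p_n$ be the Taylor polynomial of degree $n\ge1$ of $\sqrt{1+u}$ at $0$. There is a constant $C_n$ such that

$$|\varphi(1+u)-p_n(u)|\le C_n|u|^{n+1}\qquad\text{for all }u\in\mathbb R.\tag{11}$$

Indeed, the left side divided by $|u|^{n+1}$ is continuous for $u\ne0$, is bounded near $0$ by Taylor's theorem, and tends to $0$ at infinity.

Take $n=1$ and $u:=(\sqrt\lambda\,U(h)+c)/(\lambda\tau_1)$. By (2), $\varphi(Y+c)=\varphi(\lambda\tau_1)\varphi(1+u)$. Since $p_1(u)=1+u/2$, the remainder $r$ in (3) satisfies

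$$|r|\le\frac{|c|}{2\sqrt{\lambda|\tau_1|}}+C_1\sqrt{\lambda|\tau_1|}\,u^2.$$

Now $\mathbb E[u^2]=(\lambda\tau_2+c^2)/(\lambda\tau_1)^2$, so $\mathbb E|r|=O(\lambda^{-1/2})$. The limit law follows from Lemma 1 and Slutsky's lemma. ■

### C. Proof of Proposition 1

*Proof:* Take $\lambda$ large enough that $\mu:=\lambda\tau_1+c>0$. Put $u:=(Y-\lambda\tau_1)/\mu$, so that $Z=b\sqrt\mu\,\varphi(1+u)$ and $\mathbb E[u]=0$.

By (10), the cumulant of order $p\ge2$ of $Y-\lambda\tau_1$ is $\lambda\tau_p$. The $n$-th moment $M_n$ of this centered variable is a sum over the partitions of $\{1,\dots,n\}$ without singletons. Each partition contributes the product of the cumulants indexed by its block sizes. Hence $M_n=O(\lambda^{\lfloor n/2\rfloor})$, and

$$M_2=\lambda\tau_2,\qquad M_3=\lambda\tau_3,\qquad M_4=3\lambda^2\tau_2^2+\lambda\tau_4,$$

$$M_5=10\lambda^2\tau_2\tau_3+O(\lambda),\qquad M_6=15\lambda^3\tau_2^3+O(\lambda^2).$$

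In particular, $\mathbb E[u^7]$ and $\mathbb E[u^8]$ are $O(\lambda^{-4})$. The coefficients of $u^2,\dots,u^6$ in $p_7$ are $-\frac18,\frac1{16},-\frac5{128},\frac7{256},-\frac{21}{1024}$. Taking expectations in (11) with $n=7$ shows that $\Delta:=1-\mathbb E[\varphi(1+u)]$ satisfies

$$\Delta=\frac{\lambda\tau_2}{8\mu^2}-\frac{\lambda\tau_3}{16\mu^3}+\frac{15\lambda^2\tau_2^2+5\lambda\tau_4}{128\mu^4}-\frac{35\lambda^2\tau_2\tau_3}{128\mu^5}+\frac{315\lambda^3\tau_2^3}{1024\mu^6}+O(\lambda^{-4}).$$

Since $\mathbb E[Z]=b\sqrt\mu\,(1-\Delta)$ and $\Delta=\tau_2/(8\lambda\tau_1^2)+O(\lambda^{-2})$, we obtain (4).

The variance needs no second Taylor expansion. We have $\varphi(1+u)^2=|1+u|$ and $0\le|1+u|-(1+u)\le2u^8$. Thus $\mathbb E[\varphi(1+u)^2]=1+O(\lambda^{-4})$, and

$$\begin{aligned}\frac{\operatorname{Var}[Z]}{b^2}&=\mu(2\Delta-\Delta^2)+O(\lambda^{-3})\\&=\frac{\lambda\tau_2}{4\mu}-\frac{\lambda\tau_3}{8\mu^2}+\frac{14\lambda^2\tau_2^2+5\lambda\tau_4}{64\mu^3}-\frac{17\lambda^2\tau_2\tau_3}{32\mu^4}+\frac{75\lambda^3\tau_2^3}{128\mu^5}+O(\lambda^{-3}).\end{aligned}$$

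Substituting $\mu=\lambda\tau_1+c$ and expanding in $1/\lambda$ gives (5). Part (ii) is read off from the first two coefficients of (5), and (iii) follows from Lemma 2. ■

### D. Proof of Theorem 1

*Proof:* Normalize the two filters by setting $f:=h^{(j-1)}[k-\cdot]/\tau_1^{(j-1)}$ and $f':=h^{(j)}[k-\cdot]/\tau_1^{(j)}$. By (2) and the choice of the $b^{(j)}$, we have $d_j[k]=\varphi(A)-\varphi(A')$, where

$$A=\lambda+\sqrt\lambda\,U(f)+\gamma,\qquad A'=\lambda+\sqrt\lambda\,U(f')+\gamma',$$

with constants $\gamma=c^{(j-1)}/\tau_1^{(j-1)}$ and $\gamma'=c^{(j)}/\tau_1^{(j)}$.

By Chebyshev's inequality, $A/\lambda$ and $A'/\lambda$ tend to $1$ in probability. With probability tending to $1$, both are therefore positive, and then (1) gives

$$d_j[k]=\frac{U(f-f')+(\gamma-\gamma')/\sqrt\lambda}{\sqrt{A/\lambda}+\sqrt{A'/\lambda}}.$$

The numerator tends to $\mathcal N(0,\|f-f'\|_2^2)$ by Lemma 1, and the denominator tends to $2$ in probability. By Slutsky's lemma, $d_j[k]\xrightarrow{\mathcal D}\mathcal N(0,\frac14\|f-f'\|_2^2)$. Expanding the square gives (7). ■

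### E. Proof of Theorem 2

*Proof:* Drop the superscript $(j-1)$ on $b$ and $\tau_p$, and put $h_m:=h^{(j-1)}[k-m-\cdot]$. By Lemma 2,

$$T_{j-1}(a_{j-1}[k-m])=b\,\varphi(\lambda\tau_1)+\frac{U(h_m)}{\sqrt{\tau_2}}+b\,r_m,$$

where $\mathbb E|r_m|=O(\lambda^{-1/2})$ does not depend on $m$. Multiply by $G[m]$ and sum over $m$. The constant terms cancel, leaving

$$d_j[k]=\frac1{\sqrt{\tau_2}}\,U\Big(\sum_mG[m]h_m\Big)+b\sum_mG[m]r_m.$$

As $G$ is summable, the last sum tends to $0$ in $L^1$. The argument of $U$ is $(G\star h^{(j-1)})[k-\cdot]\in\ell^2$. Lemma 1 and Slutsky's lemma give the limit law, and expanding the squared norm gives the second form of (8). ■

### F. Proof of Theorem 3

*Proof:* (i) The vector $\mathcal W\mathbf X$ belongs to $\mathcal C$. Any $\mathbf d\notin\mathcal S_3$ has $\|\mathbf d\|_1\ge\|\mathbf d\|_2>B\ge\|\mathcal W\mathbf X\|_1$, so it is not a minimizer.

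(ii) A projector $P$ onto a closed convex set is nonexpansive, and satisfies $\|Px-z\|_2^2\le\|x-z\|_2^2-\|x-Px\|_2^2$ for $z$ in the set. Applying this three times gives

$$\|Fx-z\|_2^2\le\|x-z\|_2^2-\rho(x)\qquad(z\in\mathcal C),\tag{12}$$

where $\rho(x)$ is the sum of the three squared displacements. The function $\rho$ is continuous and vanishes exactly on $\mathcal C$. If $Fx=x$, then (12) forces $x\in\mathcal C$. The converse is clear.

(iii) Write $J:=J_\epsilon$, $J^*:=\min_{\mathcal C}J$, $\Omega:=\operatorname{argmin}_{\mathcal C}J$, $x_k:=\mathbf d^{(k)}$ and $e_k:=\operatorname{dist}(x_k,\Omega)$. The vector $\nabla J$ is a subgradient of norm at most $\sqrt L$, and $F$ takes values in $\mathcal S_3$. Hence the iterates lie in a compact ball $D$.

Let $\beta:=\beta_{k+1}$, and apply (12) with $z$ the point of $\Omega$ nearest to $x_k$. Together with the subgradient inequality, this yields

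$$e_{k+1}\le e_k+\beta\sqrt L,\qquad e_{k+1}^2\le e_k^2-\rho(x_k)-2\beta\big(J(Fx_k)-J^*\big)+L\beta^2.\tag{13}$$

Fix $\eta>0$. The continuous function $\max\{\rho(x),\,J(Fx)-J^*\}$ is positive outside $\Omega$. It is therefore at least some $\theta>0$ on $\{x\in D:\operatorname{dist}(x,\Omega)\ge\eta\}$. Suppose that $e_k\ge\eta$. Since $J\ge0$ and $\rho\ge0$, (13) gives

$$e_k^2-e_{k+1}^2\ge\min\{\theta-2\beta J^*,\ 2\beta\theta\}-L\beta^2.$$

So for all large $k$, we have $\beta_{k+1}\sqrt L\le\eta$, and $e_k\ge\eta$ implies $e_{k+1}^2\le e_k^2-\theta\beta_{k+1}$.

Since $\sum_k\beta_k=\infty$, some such $k$ has $e_k<\eta$. From then on $e_k\le2\eta$, because it grows by at most $\eta$ when below $\eta$ and does not grow otherwise. Thus $e_k\to0$. For $\epsilon>0$, strict convexity of $J_\epsilon$ makes $\Omega$ a single point.

(iv), (v) The set $\mathcal C$ is compact, and $J_0\le J_\epsilon\le J_0+L\sqrt\epsilon$. Hence $J_0(\mathbf d_\epsilon^*)\le\min_{\mathcal C}J_0+L\sqrt\epsilon$. Let $\epsilon\to0^+$ and use (i). ■

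---

¹ The two wordings agree for Theorem 1 whenever $h\ge0$ and $h[0]>0$, as for the $B_3$-spline. They agree for Theorem 2 whenever no tap of $G\star h^{(j-1)}$ vanishes by cancellation. Otherwise "support" must be read as all the counts involved, or the statements are false. For Theorem 1, let $h$ be a unit shift and give $X_k$ intensity $4\lambda$; then $d_1[k]$ diverges. For Theorem 2, take $h=[1\ 1\ 1]/3$, $g=[1\ {-1}]$ and $j=2$, and give the count shared by the two windows intensity $2\lambda$; the limiting variance is then multiplied by $3/4$.
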